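# Unbounded Trade-offs Between Dimension and Entropy in Exact Quantum and Classical Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model can improve on a process' ε-machine in memory dimension or in memory entropy. We show that, for exact stationary generation, the two savings can exclude each other to any degree. For all positive integers $b,N$ and every $\eta>0$, there is a process with a finite ε-machine that has a pure-state model on $b+2$ qubits and a $q$-machine of entropy below $\eta$. Yet each of its quantum generators of dimension at most $N$, pure or mixed, has entropy at least $b-\eta$, essentially that of the ε-machine. A second family of processes shows the same conflict with both competing models classical. Classical generative models therefore need not have a strong minimum, which answers a question of Loomis and Crutchfield. The proof shows that a small memory admits a measurement that exponentially amplifies certain rare outputs.

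## I. Introduction

A device that generates a stochastic process must carry information from one time step to the next. The dimension of its memory sets the hardware needed for a single run. The memory's entropy sets the storage rate when many runs are compressed together. Among classical predictive models, the ε-machine minimizes both [1, 2]. Quantum models can have lower entropy [3, 4], and they can have far lower dimension [5]. It is natural to ask for both savings at once.

Loomis and Crutchfield [6] posed this question in terms of majorization. They called a model *strongly minimal* if its memory spectrum majorizes that of every competitor, and proved that the ε-machine has this property among classical predictors. They then gave a three-state Markov chain with no strongly minimal pure-state quantum model. Its two-dimensional model has entropy $1$ bit, while its three-dimensional $q$-machine has entropy about $0.61$ bit. Liu et al. [7] found further three-state examples.

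In those examples the conflict amounts to one dimension and a fraction of a bit. This leaves room for a compromise: a model whose dimension is controlled by the least possible dimension and whose entropy is near the least possible entropy. Reference [6] also asked whether strong minima exist among classical *generative* models, which need not be unifilar. Such models can have less entropy than the ε-machine [8], and their optima are known for binary Markov chains [9].

Existing lower bounds treat the two costs separately. Dimension is bounded through linear and spectral invariants [10, 11]. Entropy is bounded through the distinguishability of conditional futures [12, 13]. These entropy bounds hold in every dimension, and so cannot detect a trade-off.

Here, we show that no such compromise exists in general. We construct processes that have a model of fixed dimension and another of vanishing entropy. Below a dimension threshold that can be placed arbitrarily high, no generator appreciably improves on the ε-machine's entropy. For pure-state models we locate the threshold up to a constant factor. A variant of the construction answers the question about classical generators.

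The processes carry a label that has almost no visible effect on the future. A large memory can all but forget it. In a small memory, however, the Cayley–Hamilton theorem ties long runs of a symbol to short ones. This yields a measurement that finds the long runs exponentially more often than the process emits them, and that measurement reads the label.

All results concern exact generation by finite-dimensional, time-independent devices in a stationary state.

## II. Generators and their memory

We use the general hidden quantum Markov models of Ref. [14].

**Definition 1 (Generator).** A *generator* $\mathbf G$ over an alphabet $\mathcal A$ consists of a finite-dimensional Hilbert space, completely positive (CP) maps $\Phi_a$ for $a\in\mathcal A$, and a density operator $\rho$. The sum $\sum_a\Phi_a$ preserves the trace and fixes $\rho$. A word $v=a_1\cdots a_\ell$ has probability
$$
\mathbb P(v)=\operatorname{Tr}\Phi_v(\rho),\qquad \Phi_v=\Phi_{a_\ell}\circ\cdots\circ\Phi_{a_1}.
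$$
The generator is:

1. *unitary* if each $\Phi_a$ has a single Kraus operator $K_a$;
2. *classical* if $\Phi_a(X)=\sum_{i,j}T^{(a)}_{ij}\langle i|X|i\rangle\,|j\rangle\langle j|$ for nonnegative matrices $T^{(a)}$.

Classical generators are the finite hidden Markov models. The *pure-state models* of Ref. [6] are unitary generators whose memory moves within a finite set of pure states. The $q$-machine is one of them.

Since $\Phi_a(\rho)\le\rho$, every Kraus operator preserves the support of $\rho$. We always restrict to that support, which keeps a unitary generator unitary and a classical one classical. Thus $\rho>0$, and the generator's *dimension* is the rank of $\rho$.

The *memory spectrum* $\boldsymbol\lambda$ lists the eigenvalues of $\rho$. The Rényi memories are
$$
S_\alpha(\mathbf G)=H_\alpha(\boldsymbol\lambda)=\frac1{1-\alpha}\log_2\sum_i\lambda_i^\alpha,\qquad 0\le\alpha\le\infty,
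$$
with the usual limits. In particular, $S_0$ is the logarithm of the dimension and $S=S_1$ is the von Neumann entropy. We write $C_\mu^{(\alpha)}$ for the ε-machine's Rényi memory and $C_\mu=C_\mu^{(1)}$.

The *Lorenz curve* $\beta_{\mathbf p}(k)$ of a distribution $\mathbf p$ is the sum of its $k$ largest entries. One distribution *majorizes* another if its Lorenz curve is nowhere lower, and then each of its Rényi entropies is no larger.

We will use the following elementary fact several times.

**Lemma 1 (Negligible tails).** In a sequence of distributions, suppose a fixed number of entries converge to a probability distribution $\mathbf p$. Suppose the remaining $D$ entries have total weight $t$, with $Dt^\alpha\to0$ for every $\alpha>0$. Then $H_\alpha\to H_\alpha(\mathbf p)$ for every $0<\alpha\le\infty$.

*Proof.* The remaining entries contribute at most $Dt^\alpha$ to the sum of $\alpha$th powers and at most $t\log_2(D/t)$ to the Shannon entropy. Both tend to zero. The largest entry converges to that of $\mathbf p$. $\square$

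## III. Processes with a faint label

Fix a distribution $\mathbf p=(p_1,\dots,p_m)$ with $m\ge2$ positive entries. Let $L$ be a large integer and set
$$
\varepsilon=4^{-L},\qquad \gamma=8^{-L},\qquad 0<\kappa\le16^{-L}.
$$
All limits are taken as $L\to\infty$. Implied constants depend only on $\mathbf p$, and the estimates are uniform in $\kappa$.

The alphabet consists of the *labels* $1,\dots,m$ and four letters $\mathtt w,\mathtt s,\mathtt z,\mathtt e$. Our processes are stationary concatenations of independent *cycles*
$$
x\;\mathtt w^j\,\mathtt s\;\mathtt z^{n_1}\mathtt e\,\cdots\,\mathtt z^{n_R}\mathtt e,\qquad j,R,n_i\ge0 .
$$
A cycle announces a label $x$, waits, and then emits $R$ runs. Its probability is
$$
p_x\cdot\kappa(1-\kappa)^j\cdot\gamma(1-\gamma)^R\prod_{i=1}^R u_x(n_i). \tag{1}
$$
It remains to choose the run-length laws $u_x$.

**Definition 2 (Rotor Process).** Take $\kappa=16^{-L}$, $\theta=\pi/(8L)$, and
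$$
u_x(n)=c_x\,2^{-n-1}\left(\cos^2\theta n+x\varepsilon\sin^2\theta n\right),
$$
where $c_x$ normalizes the law.

**Definition 3 (Two-Rate Process).** Take
$$
u_x(n)=(1-x\varepsilon)\,\tfrac23\,3^{-n}+x\varepsilon\,2^{-n-1}.
$$
The value of $\kappa$ for this process is fixed in the proof of Proposition 2.

In both processes the label barely affects typical runs, but it sets the probability of a run of length $4L$.

**Lemma 2 (Run statistics).** For both processes and all labels $x,y$:

1. $u_x(n)\le2^{-n}$ for every $n$;
2. $u_x(4L)=(x+o(1))\,\varepsilon\,2^{-4L-1}$;
3. $b_{xy}:=\sum_n\sqrt{u_x(n)u_y(n)}\ge1-O(L^2\varepsilon^2)$.

The Appendix gives the proof. We draw three consequences.

First, call the part of a cycle after $\mathtt s$ its *body*, and let $Q_x$ be the body's law given the label $x$. Since $b_{xy}^R\ge1-R(1-b_{xy})$ and $\mathbb E R\le1/\gamma$,
$$
F_{xy}:=\sum_v\sqrt{Q_x(v)Q_y(v)}=\mathbb E\,b_{xy}^R\ge1-O(L^22^{-L}). \tag{2}
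$$
So the entire future reveals almost nothing about the current label.

Second, call a past *idle with label $x$* if it ends in $x\mathtt w^j$ for some $j\ge0$. On average a cycle contains $1/\kappa$ idle times, whatever its label, and $O(1/\gamma)$ other times. Hence
$$
\Pr(\text{idle with label }x)=(1-\tau)p_x,\qquad \tau=O(\kappa/\gamma)=O(2^{-L}). \tag{3}
$$

Third, for $n\ge1$ a run contains on average at most $\sum_{k\ge n}2^{-k}(k-n+1)=4\cdot2^{-n}$ occurrences of $\mathtt z^n$. At most one run ends per time step, so
$$
\mathbb P(\mathtt z^n)\le4\cdot2^{-n}. \tag{4}
$$

## IV. Saving dimension and saving entropy

We first show that each saving is available separately.

**Proposition 1 (Pure-state models).** For the Rotor Process:

1. the ε-machine has at most $(8L+2)m$ states, and $C_\mu^{(\alpha)}\to H_\alpha(\mathbf p)$ for every $\alpha>0$;
2. there is a pure-state model $\mathbf D$ of dimension at most $3m+1$, with $S(\mathbf D)\le H_1(\mathbf p)+o(1)$;
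3. the $q$-machine $\mathbf Q$ has dimension at most $(8L+1)m+1$, and $S_\alpha(\mathbf Q)\to0$ for every $\alpha>0$.

*Proof.* We have $u_x(n+8L)=2^{-8L}u_x(n)$, so a predictor need only count a run modulo $8L$. For each label it uses one idle state, one state following $\mathtt s$ or $\mathtt e$, and $8L$ states following $\mathtt z$.

Merging equivalent states gives the ε-machine [6, Lemma 1]. No idle state is merged with another state, because only idle states emit $\mathtt w$ and the laws $u_x$ are distinct. Equation (3) and Lemma 1 prove the first claim.

For the quantum models, choose amplitudes $a_x(n)$ with $|a_x(n)|^2=u_x(n)$. Work in $\ell^2(\mathcal W)$, where $\mathcal W$ is the set of finite words over $\{\mathtt w,\mathtt s,\mathtt z,\mathtt e\}$, including the empty word $\varnothing$. Define unit vectors by
$$
\begin{aligned}
B_x(\mathtt z^{n_1}\mathtt e\cdots\mathtt z^{n_R}\mathtt e)&=\sqrt{\gamma(1-\gamma)^R}\,\prod_i a_x(n_i),\\
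A_x(\mathtt w^j\mathtt s\,v)&=\sqrt{\kappa(1-\kappa)^j}\,B_x(v).
\end{aligned}
$$
For $g\in\ell^2(\mathbb N)$, put $(g*B_x)(\mathtt z^n\mathtt e\,v)=g(n)B_x(v)$. All unspecified entries vanish. Then
$$
B_x=\sqrt\gamma\,\delta_\varnothing+\sqrt{1-\gamma}\;a_x*B_x .
$$

For a letter $a$ and a label $y$, define
$$
(K_af)(v)=f(av),\qquad K_yf=\sqrt{p_y}\,f(\varnothing)\,A_y .
$$
The squared norms of these images sum to $\|f\|^2$, which is the completeness relation.

Let $V_x$ be the span of the shifts $a_x(n+\cdot)$, $n\ge0$. The span of $\delta_\varnothing$, the vectors $A_x$, and the spaces $V_x*B_x$ is invariant under all the Kraus operators. Its dimension is at most
$$
1+m+\sum_x\dim V_x. \tag{5}
$$

Both choices of amplitude below satisfy $a_x(n+8L)=\pm2^{-4L}a_x(n)$. Assign to the predictor's three kinds of state the vectors $A_x$, $B_x$, and the normalized $a_x(n+\cdot)*B_x$. Up to phases, the Kraus operators move these vectors according to the predictor's transitions, with the correct probabilities. Mixing the vectors with the predictor's stationary weights therefore gives a stationary state $\rho$ that generates the process. It is the only stationary state, since from any vector a label is eventually emitted and resets the memory.

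For $\mathbf D$, take
$$
a_x(n)=\sqrt{c_x}\;2^{-(n+1)/2}\left(\cos\theta n+i\sqrt{x\varepsilon}\,\sin\theta n\right).
$$
This use of phases to lower dimension follows Refs. [5, 7]. Each $V_x$ has dimension at most two, so (5) is at most $3m+1$. By (3), $\rho$ is within $O(\tau)$ in trace norm of $\sum_xp_x|A_x\rangle\langle A_x|$, whose entropy is at most $H_1(\mathbf p)$. Continuity of entropy in fixed dimension proves the second claim.

Taking $a_x=\sqrt{u_x}$ gives the $q$-machine. Now $\dim V_x\le8L$ and $\langle A_x|A_y\rangle=F_{xy}$. By (2) and (3), the largest eigenvalue of $\rho$ is at least
$$
\langle A_1|\rho|A_1\rangle\ge(1-\tau)\sum_xp_xF_{1x}^2\ge1-O(L^22^{-L}).
$$
There are $O(L)$ other eigenvalues, so Lemma 1 proves the third claim. $\square$

For the Two-Rate Process, both savings are available classically. To lower the entropy we gather the behavior common to all labels into one state, as Löhr's generator does for binary Markov chains [8, 9].

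**Proposition 2 (Classical generators).** With $\kappa$ chosen sufficiently small for each $L$, the Two-Rate Process has:

1. a classical generator with $3m+1$ states;
2. a finite classical generator with $S_\alpha\to0$ for every $\alpha>0$.

*Proof.* The first generator has a restart state $O$ and, for each label, an idle state $I_x$, a fast state $U_x$, and a slow state $U'_x$. Let $\nu_x$ give the states $O,U_x,U'_x$ the probabilities
$$
\gamma,\qquad(1-\gamma)(1-x\varepsilon),\qquad(1-\gamma)x\varepsilon .
$$
The transitions are as follows.

- $O$ emits $x$ with probability $p_x$ and moves to $I_x$.
- $I_x$ emits $\mathtt w$ and stays with probability $1-\kappa$. Otherwise it emits $\mathtt s$ and draws the next state from $\nu_x$.
- $U_x$ and $U'_x$ emit $\mathtt z$ and stay with probabilities $1/3$ and $1/2$, respectively. Otherwise they emit $\mathtt e$ and draw the next state from $\nu_x$.

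This reproduces (1).

For the second generator, note that the total variation distance between $Q_x$ and $Q_y$ is at most $(1-F_{xy}^2)^{1/2}$. By (2), it follows that $\sum_v\min_xQ_x(v)\to1$. Let $C(v)=\min_xQ_x(v)$ for $|v|<\ell$, and let $C(v)=0$ otherwise. Choose $\ell=\ell(L)$ so large that the total mass $c$ of $C$ tends to one. We have $c<1$, since bodies can be arbitrarily long.

Add a state $(v,\sigma)$ for each word $v$ over $\{\mathtt z,\mathtt e\}$ with $|v|\le\ell$ and each non-idle state $\sigma$ of the first generator. It emits $v$ one letter at a time and then enters $\sigma$. We identify $(\varnothing,\sigma)$ with $\sigma$.

The law $C/c$ is produced by a mixture of the states $(v,O)$. The law $(Q_x-C)/(1-c)$ is also produced by a mixture of added states, with the following weights before normalization.

- For $|v|<\ell$, the state $(v,O)$ has weight $Q_x(v)-C(v)$.
- For $|v|=\ell$, the weight of $(v,\sigma)$ is the probability that the first generator, started from $\nu_x$, emits $v$ and is then in $\sigma$.

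Finally, add a common idle state $I_*$. On emitting $x$, move to $I_*$ with probability $c$ and to $I_x$ otherwise. Idle states wait as before. On emitting $\mathtt s$, the state $I_*$ draws from the mixture for $C/c$, and $I_x$ draws from the mixture for $(Q_x-C)/(1-c)$. The cycle law is again (1).

The stationary weight of $I_*$ is $c(1-\tau)\to1$, and there are $m$ other idle states. The number $D$ of non-idle states does not depend on $\kappa$, and their total weight is $\tau=O(\kappa/\gamma)$. Fix $\kappa\le16^{-L}$ so small that $\tau\le D^{-L}$. Lemma 1 completes the proof. $\square$

## V. Amplifying rare runs

We now turn to arbitrary generators of the two processes.

**Definition 4 (Small generator).** A generator of dimension $N$ is *small* if either:

1. $N\le\sqrt{L/50}$; or
2. $N\le L/50$ and the generator is unitary or classical.

Write $\Phi\preceq\Phi'$ when $\Phi'-\Phi$ is CP. The next lemma says that, in a small generator, the map producing a long run can be scaled up exponentially and still be dominated by the sum over all run lengths. Estimating powers by polynomial interpolation is a standard way to obtain norm bounds for Markov processes [15]. We use it to obtain a bound in the CP order.

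**Lemma 3 (Amplification).** Let $Z=\Phi_{\mathtt z}$ belong to a small generator of either process. Then $\sum_kZ^k$ converges and
$$
Z^{4L}\preceq M\sum_{k\ge0}Z^k,\qquad M=2^{-7L/2}.
$$

*Proof.* Since $\rho>0$, every Hermitian $X$ satisfies $-c\rho\le X\le c\rho$ for some $c$. By (4),
$$
\|Z^n(X)\|_1\le c\operatorname{Tr}Z^n(\rho)\le4c\,2^{-n}.
$$
So $Z$ has spectral radius at most $1/2$, and the series converges.

We next bound a polynomial remainder. Let $\chi(t)=\prod_{i=1}^r(t-t_i)$, where $r-1\le L/50$ and all $|t_i|\le\mu$ for some $\mu\in[1/2,1]$. Put $n=4L$. By Newton's interpolation formula, the remainder of $t^n$ modulo $\chi$ is
$$
\sum_{k<r}d_kt^k=\sum_{j<r}h_{n-j}(t_1,\dots,t_{j+1})\prod_{i=1}^j(t-t_i).
$$
Here $h_{n-j}$ is the complete homogeneous symmetric polynomial of degree $n-j$, which has $\binom nj$ monomials in $j+1$ variables. The formula also holds when roots repeat.

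The coefficients of $\prod_{i\le j}(t-t_i)$ have absolute sum at most $(1+\mu)^j\le(3\mu)^j$. Therefore
$$
\sum_k|d_k|\le\mu^n\sum_{j<r}\binom nj3^j\le\mu^n\,256^{\,r-1}\left(1+\tfrac3{256}\right)^{n}\le\mu^{4L}\,2^{L/4}. \tag{6}
$$
The last step uses $8/50+(12/256)\log_2e<1/4$.

*General generator.* Let $\chi$ be the characteristic polynomial of $Z$ on the real vector space of Hermitian matrices. Then $r=N^2$, we may take $\mu=1/2$, and the $d_k$ are real. The Cayley–Hamilton theorem gives $Z^{4L}=\sum_{k<r}d_kZ^k$, and (6) gives $|d_k|\le M$. Thus $M\sum_kZ^k-Z^{4L}$ is a nonnegative combination of CP maps.

*Classical generator.* The range of $Z$ consists of diagonal matrices. Hence $Z$ is annihilated by $\chi(t)=t\det(t-T^{(\mathtt z)})$. The same argument applies with $r=N+1$.

*Unitary generator.* Write $Z(X)=KXK^\dagger$. The spectral radius of $K$ is at most $\mu=2^{-1/2}$. Taking $\chi$ to be the characteristic polynomial of $K$, we obtain
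$$
K^{4L}=\sum_{k<N}d_kK^k,\qquad \sum_k|d_k|^2\le\left(2^{-2L+L/4}\right)^2=M .
$$
For any vectors $v_k$ and $v=\sum_kd_kv_k$, the Cauchy–Schwarz inequality gives
$$
|v\rangle\langle v|\le\Big(\sum_k|d_k|^2\Big)\sum_k|v_k\rangle\langle v_k| .
$$
Let $v_k$ be the vectorization of $K^k$. Then $|v_k\rangle\langle v_k|$ is the Choi matrix of $Z^k$, and the claim follows. $\square$

The part of the stationary state belonging to idle pasts with label $x$ is
$$
\sigma_x=\sum_{j\ge0}\Phi_{x\mathtt w^j}(\rho).
$$
These operators satisfy
$$
\operatorname{Tr}\sigma_x=(1-\tau)p_x,\qquad \sum_x\sigma_x\le\rho . \tag{7}
$$
The equality is (3). For the inequality, write $\rho=\sum_{|v|=t}\Phi_v(\rho)$. By stationarity, the words ending in $x\mathtt w^j$, with $j<t$, contribute $\Phi_{x\mathtt w^j}(\rho)$. These sets of words are disjoint. Now let $t\to\infty$.

By (2), the generator's output hardly distinguishes the $\sigma_x$. A different measurement distinguishes them almost perfectly.

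**Lemma 4 (Reading the label).** Every small generator of either process admits a measurement $\{E_x\}_{x=1}^m$ on its memory with
$$
\sum_x\operatorname{Tr}(E_x\sigma_x)\ge1-\delta,\qquad\delta=O(2^{-L/4}).
$$

*Proof.* Define the CP maps
$$
W=\sum_{j\ge0}\Phi_{\mathtt w^j\mathtt s},\qquad
\Gamma=\sum_{k\ge0}\Phi_{\mathtt z^k\mathtt e},\qquad
\Lambda=\sum_{y=1}^m\Phi_y,\qquad
\Psi=\frac1M\,\Phi_{\mathtt z^{4L}\mathtt e}.
$$
Both $W$ and $\Gamma+\Lambda$ are sums over prefix-free sets of words, so neither increases the trace. Composing Lemma 3 with $\Phi_{\mathtt e}$ gives $\Psi\preceq\Gamma$. Hence
$$
\{\Psi,\ \Gamma-\Psi,\ \Lambda\}
$$
is a valid quantum instrument, once any missing trace is assigned to a failure outcome. We complete $W$ in the same way.

Apply $W$, and then repeat this instrument until the outcome $\Lambda$ occurs. Let $R$ be the number of preceding rounds. Call the outcome $\Psi$ a *click*, and let $J$ be the number of clicks.

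The statistics of this experiment are fixed by the process. Indeed, exact generation and (1) give
$$
\operatorname{Tr}\left[\Lambda\,\Phi_{\mathtt z^{n_R}\mathtt e}\cdots\Phi_{\mathtt z^{n_1}\mathtt e}\,W(\sigma_x)\right]
=(\operatorname{Tr}\sigma_x)\,\gamma(1-\gamma)^R\prod_{i=1}^Ru_x(n_i).
$$
The maps $\Psi$ and $\Gamma-\Psi$ are linear combinations of the maps $\Phi_{\mathtt z^k\mathtt e}$. By linearity in each round, on input $\sigma_x/\operatorname{Tr}\sigma_x$ a specified record with $R$ rounds and $J$ clicks has probability
$$
\gamma(1-\gamma)^R\,q_x^{\,J}(1-q_x)^{R-J},\qquad q_x=u_x(4L)/M .
$$
Thus $R$ is geometric, the clicks are independent given $R$, and failure has probability zero. By Lemma 2,
$$
q_x=(x+o(1))\,q,\qquad q=2^{-5L/2-1}.
$$

Guess the label nearest to $J/(qR)$. Guess arbitrarily if $R=0$, or if the experiment fails or never ends. This defines positive operators $E_x$ summing to the identity.

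Put $R_0=2^{11L/4}$. Then $\Pr(R<R_0)\le\gamma\lceil R_0\rceil=O(2^{-L/4})$. Given any $R\ge R_0$, and for large $L$, the variable $J/(qR)$ has mean within $1/4$ of $x$. Its variance is at most
$$
\frac{q_x}{q^2R_0}\le2(m+1)\,2^{-L/4}.
$$
By Chebyshev's inequality, the guess is wrong with probability $O(2^{-L/4})$. Since $\sum_x\operatorname{Tr}\sigma_x=1-O(2^{-L})$, the lemma follows. $\square$

## VI. Unbounded weak minimality

A label that can be read must be stored. We express this through majorization, so that it applies to every Rényi memory.

**Theorem 1 (Small generators store the label).** Every small generator $\mathbf G$ of the Rotor Process or the Two-Rate Process has a memory spectrum satisfying
$$
\beta_{\boldsymbol\lambda}(k)\le\beta_{\mathbf p}(k)+O(2^{-L/8})\qquad\text{for all }k\ge1 .
$$
Consequently, for each $0\le\alpha\le\infty$,
$$
S_\alpha(\mathbf G)\ge H_\alpha(\mathbf p)-o(1),
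$$
uniformly over small generators.

*Proof.* Let $\Pi$ be a projector of rank at most $k$, and take $E_x$ and $\delta$ from Lemma 4. That lemma and (7) give
$$
\operatorname{Tr}\Big(\rho-\sum_x\sigma_x\Big)\le\delta,\qquad
\sum_x\|(I-E_x)\sigma_x^{1/2}\|_2^2\le\sum_x\operatorname{Tr}\big[(I-E_x)\sigma_x\big]\le\delta .
$$
Set $t_x=\|\Pi E_x\|_\infty^2$. Then $t_x\le1$ and $t_x\le\operatorname{Tr}(\Pi E_x)$, so $\sum_xt_x\le k$. It follows that
$$
\sum_x\|\Pi E_x\sigma_x^{1/2}\|_2^2\le\sum_xt_xp_x\le\beta_{\mathbf p}(k).
$$
Write $\Pi\sigma_x^{1/2}=\Pi E_x\sigma_x^{1/2}+\Pi(I-E_x)\sigma_x^{1/2}$. For $\delta\le1$, the triangle inequality yields
$$
\operatorname{Tr}(\Pi\rho)\le\delta+\sum_x\|\Pi\sigma_x^{1/2}\|_2^2
\le\delta+\left(\sqrt{\beta_{\mathbf p}(k)}+\sqrt\delta\right)^2
\le\beta_{\mathbf p}(k)+4\sqrt\delta .
$$
Maximizing over $\Pi$ proves the first statement.

The function $k\mapsto\min\{1,\beta_{\mathbf p}(k)+4\sqrt\delta\}$, $k\ge1$, is the Lorenz curve of a distribution $\mathbf p'$ on $m$ points. This distribution majorizes $\boldsymbol\lambda$, so $S_\alpha(\mathbf G)\ge H_\alpha(\mathbf p')$. As $\delta\to0$, it converges to the decreasing rearrangement of $\mathbf p$, whose entries are all positive. Hence $H_\alpha(\mathbf p')\to H_\alpha(\mathbf p)$. $\square$

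For the Rotor Process, Proposition 1 turns this bound into
$$
S_\alpha(\mathbf G)\ge C_\mu^{(\alpha)}-o(1),\qquad\alpha>0 .
$$
A small generator thus has asymptotically no advantage over the ε-machine at any positive order, while the $q$-machine's memory tends to zero at all of them.

For pure-state models, the change takes place between dimensions $L/50$ and $(8L+1)m+1$. With $\mathbf p$ fixed, any nonvanishing saving in entropy therefore requires a constant fraction of the ε-machine's dimension, although dimension $3m+1$ suffices to generate the process.

Our main result follows.

**Theorem 2 (Unbounded trade-off).** Let $b,N\ge1$ be integers and let $\eta>0$.

1. There is a process with a finite ε-machine and $|C_\mu-b|<\eta$ that has a pure-state model of dimension at most $2^{b+2}$ and a $q$-machine of entropy less than $\eta$.
2. There is a process that has a classical generator with at most $2^{b+2}$ states and a finite classical generator of entropy less than $\eta$.

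In each case the process can be chosen so that every generator $\mathbf G$ of dimension at most $N$ satisfies
$$
S_\alpha(\mathbf G)\ge b-\eta\qquad\text{for all }0\le\alpha\le\infty .
$$

*Proof.* Let $\mathbf p$ be uniform on $m=2^b$ labels, so that $3m+1\le2^{b+2}$. Take $L\ge50N^2$ sufficiently large. Propositions 1 and 2 supply the models. Every generator of dimension at most $N$ is small, so Theorem 1 gives $S_\infty\ge b-\eta$. Finally, $S_\alpha\ge S_\infty$. $\square$

The entropy gap is within about two bits of the largest possible, since a model on $b+2$ qubits has entropy at most $b+2$. The dimension allowance $N$ is independent of $b$. So no function of the least dimension bounds the dimension needed to approach the least entropy.

**Corollary 1 (Weak minimality of classical generators).** Some process with a seven-state hidden Markov model has no strongly minimal classical generator.

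*Proof.* Take the Two-Rate Process with $\mathbf p=(1/2,1/2)$ and large $L$. A strong minimum would majorize both generators of Proposition 2. It would then have dimension at most $7$ and entropy close to zero, contradicting Theorem 1. $\square$

The conflict can also recur any number of times within one process. Let $h(N)$ be the infimum of the entropy over a process' generators of dimension at most $N$.

**Corollary 2 (Arbitrarily long plateaus).** Let $k\ge1$ and $\eta>0$, and let $f:\mathbb N\to\mathbb N$ satisfy $f(N)\ge N$. There are a process with a finite ε-machine and integers $7^k=N_0<N_1<\dots<N_k$ such that, for $j=0,\dots,k$,
$$
|h(N)-(k-j)|\le\eta\qquad\text{whenever }N_j\le N\le f(N_j).
$$

*Proof.* Run $k$ independent Rotor Processes in parallel, each with $\mathbf p=(1/2,1/2)$, with large parameters $L_1\le\dots\le L_k$. Put
$$
N_j=7^{\,k-j}\prod_{i\le j}(16L_i+3).
$$
Since $N_j$ depends only on $L_1,\dots,L_j$, we may choose the parameters successively so that $L_{j+1}\ge50f(N_j)^2$.

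For the upper bound, use $\mathbf Q$ on the first $j$ components and $\mathbf D$ on the others. By Proposition 1, this generator has dimension at most $N_j$ and entropy at most $k-j+\eta$.

For the lower bound, take any generator of dimension at most $f(N_j)$. Summing its maps over the other components' symbols gives a generator of component $i$ with the same stationary state. That generator is small when $i>j$.

Consider the joint state of the memory $\mathsf M$ and the last $t$ symbols. Let $X_i=x$ if component $i$ of those symbols ends in $x\mathtt w^r$ for some $r\ge0$, and let $X_i=\bot$ otherwise. The $X_i$ are independent.

For large $L_1$ and then large $t$, Eq. (3) makes each $X_i$ arbitrarily close to a fair bit. For $i>j$, Lemma 4 recovers $X_i$ from $\mathsf M$ with arbitrarily small error. Data processing then gives $I(X_i:\mathsf M)\ge1-\eta/k$. By independence and the chain rule,
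$$
S(\rho)\ge I(X_{j+1}\cdots X_k:\mathsf M)\ge\sum_{i>j}I(X_i:\mathsf M)\ge k-j-\eta . \qquad\square
$$

## VII. Concluding remarks

For exact, stationary, finite-dimensional generation, we have shown the following.

1. The quantum advantages in dimension and in entropy can both be arbitrarily large and still exclude each other. Mixed memory states do not remove the conflict.
2. Classical generative models need not have a strong minimum, and their trade-off can be just as severe.
3. Each successive bit of entropy saved can require an arbitrarily large increase in dimension.

Exactness is essential to the argument. Lemma 4 amplifies exponentially rare runs, and a generator permitted to misstate their probabilities could ignore the label. The results therefore do not conflict with approximate dimension reduction by truncating the memory spectrum [16].

The proof also shows that the distinguishability of conditional futures does not by itself determine what a memory must hold. In our examples those futures are nearly identical. The label is retained because a small memory cannot reproduce the rare runs exactly without leaving the label accessible to another measurement.

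Two questions remain open. For general mixed-state generators of the Rotor Process, we have placed the threshold only between orders $\sqrt L$ and $L$. Also, every conflict proved here has the order $\alpha=0$ on one side. We do not know whether an equally unbounded conflict can occur between two positive Rényi orders.

## Appendix: Run statistics

We prove Lemma 2. Define $u_0$ by setting $x=0$ in Definition 2 or 3. Since
$$
1-b_{xy}=\tfrac12\|\sqrt{u_x}-\sqrt{u_y}\|_2^2,
$$
the third claim follows once we show that $\|\sqrt{u_x}-\sqrt{u_0}\|_2^2=O(L^2\varepsilon^2)$.

*Two-Rate Process.* Both components of the mixture are bounded by $2^{-n}$, which proves the first claim. The second follows from
$$
\frac{\frac23\,3^{-4L}}{\varepsilon\,2^{-4L-1}}=\frac43\left(\frac{64}{81}\right)^L\to0 .
$$
For the third,
$$
\|\sqrt{u_x}-\sqrt{u_0}\|_2^2\le\sum_n\frac{(u_x(n)-u_0(n))^2}{u_0(n)}
=x^2\varepsilon^2\left(\frac38\sum_{n\ge0}\Big(\frac34\Big)^n-1\right)=\frac{x^2\varepsilon^2}2 .
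$$

*Rotor Process.* For $m\varepsilon\le1$ we have $1/c_x\le1$. The $n=0$ term alone gives $1/c_x\ge1/2$, which proves the first claim. Moreover,
$$
1/c_x\ge1-\theta^2\sum_nn^22^{-n-1}=1-3\theta^2,
$$
so $c_x\to1$. As $4L\theta=\pi/2$, we have $u_x(4L)=c_x\,x\varepsilon\,2^{-4L-1}$. This proves the second claim.

For the third, put $v_x=\sqrt{u_x/c_x}$. If $n$ is not an odd multiple of $4L$, then $|\cos\theta n|\ge\sin\theta\ge1/(4L)$, and so
$$
0\le\sqrt{\cos^2\theta n+x\varepsilon\sin^2\theta n}-|\cos\theta n|\le\frac{x\varepsilon}{2|\cos\theta n|}\le2mL\varepsilon .
$$
At odd multiples of $4L$, this difference equals $\sqrt{x\varepsilon}$. Those values of $n$ have total weight at most $\sum_{n\ge4L}2^{-n-1}=\varepsilon^2$. Therefore
$$
\|v_x-v_0\|_2^2\le4m^2L^2\varepsilon^2+m\varepsilon^3 .
$$
Finally, $\|v_0\|_2^2\ge1/2$, and normalizing gives
$$
\|\sqrt{u_x}-\sqrt{u_0}\|_2\le\frac{2\|v_x-v_0\|_2}{\|v_0\|_2}=O(L\varepsilon). \qquad\square
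$$
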